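\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,thmtools,thm-restate}
\usepackage{enumitem,algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\declaretheorem[name=Theorem]{theorem}
\declaretheorem[name=Lemma,sibling=theorem]{lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}[2]{D_{KL}(#1\,\|\,#2)}
\newcommand{\TV}[1]{\|#1\|_{TV}}
\newcommand{\Cpl}{\mathcal{P}_2(\Gamma,\Upsilon)}
\newcommand{\br}{\bullet|0,\tau}

\title{A Short Proof of Convergence for Iterated\\ Diffusion Bridge Mixture Transports}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The iterated diffusion bridge mixture (IDBM) procedure, also called iterative Markovian fitting, approximates a Schr\"odinger bridge by a sequence of transports between two given distributions.
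Peluchetti (2023) stated its convergence in law and argued by extracting weak limit points and identifying them.
We give a direct proof under the same hypotheses.
When an iteration barely reduces the Kullback-Leibler divergence to the Schr\"odinger bridge, the density of the current coupling nearly factorizes given the midpoint of the path.
One bounded test function then shows that this density is close to one.
The proof needs no limit points, no closure property of Markov processes, and no uniqueness theorem for the Schr\"odinger system.
It also strengthens convergence in law to convergence in total variation.
\end{abstract}

\section{Introduction}

Many sampling methods work by transporting one probability measure $\Gamma$ to another, $\Upsilon$.
Among the stochastic processes that do so, the Schr\"odinger bridge $S^*$ is the one with the least Kullback-Leibler (KL) divergence to a reference diffusion.
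\citet{peluchetti} and \citet{shi} independently proposed to compute it by alternating two operations.
The first mixes the bridges of the reference over a coupling of $\Gamma$ and $\Upsilon$.
The second replaces this mixture by a Markov diffusion with the same marginals, whose endpoints supply the next coupling.

The main theorem of \citet[Theorem 2]{peluchetti} asserts that the KL divergence to $S^*$ decreases along this IDBM procedure, that the decrease is strict away from $S^*$, and that the iterates converge in law to $S^*$.
Its proof, and the shorter one of \citet{shi}, proceed by compactness.
They extract a weak limit point, argue that it is both Markov and a mixture of reference bridges, and invoke the theorem that $S^*$ is the only such transport.
The Markov property is the delicate point, since weak limits need not preserve it.

\subsection{Our Contributions}

We prove all three assertions by working directly with the density $\rho(X_0,X_\tau)$ of a bridge mixture with respect to $S^*$.
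There are two steps.
First, a small decrease in KL divergence makes $\rho$ close to a product $a(X_0,X_{\tau/2})\,b(X_{\tau/2},X_\tau)$, which is obtained by cutting a Girsanov exponential at time $\tau/2$.
Second, we use the identity
\begin{equation}\label{eq:psi}
\psi \coloneqq \frac{a}{1+a}-\frac{1}{1+b}=\frac{ab-1}{(1+a)(1+b)}.
\end{equation}
For a fixed midpoint, the first expression is a function of $X_0$ minus a function of $X_\tau$.
It is therefore orthogonal to $\rho-1$, because all couplings have the same marginals.
The second expression gives $(ab-1)\psi\ge\psi^2$.
When $\rho\approx ab$, these two facts force $\psi\approx0$, and hence $\rho\approx1$.

This calculation replaces both the compactness argument and the identification of the limit, and it gives convergence in total variation.

\subsection{Structure of the Paper}

Section~\ref{sec:sb} fixes the setting.
Section~\ref{sec:dbm} defines the procedure and states two lemmas and the theorem.
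Section~\ref{sec:related} compares the argument with earlier ones and credits its ingredients, and Section~\ref{sec:discussion} concludes.
The proofs are in Appendix~\ref{app:proofs}.

\subsection{Notation and Preliminaries}

We follow the notation of \citet{peluchetti}.
The canonical process on $\mathcal{C}([0,\tau],\R^d)$ is $X$.
For a path law $P$, we write $P_t$ for the law of $X_t$, $P_{0,\tau}$ for the law of the endpoints, and $P_{\br}$ for the conditional law of the path given the endpoints.
The set of couplings of $\Gamma$ and $\Upsilon$ is $\Cpl$, and $CP_{\br}$ is the mixture of the bridges of $P$ over a coupling $C$.

We normalize $\TV{P-Q}$ to be the $L^1$ distance between densities, so that Pinsker's inequality reads $\TV{P-Q}^2\le2\KL{P}{Q}$.
We also use the chain rule
\begin{equation}\label{eq:chain}
\KL{P}{Q}=\KL{P_{0,\tau}}{Q_{0,\tau}}+\KL{P}{P_{0,\tau}Q_{\br}}.
\end{equation}

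\section{Schr\"odinger Bridge Problem}\label{sec:sb}

The setting is that of \citet[Sections 2.1, 3.1 and 3.2]{peluchetti}, with the unit diffusion coefficient assumed in Theorem 2 there.

\subsection{Reference Process and Its Bridges}

The reference $R$ is the law of the unique, non-explosive, weak solution to
\[
dX_t=\mu_R(X_t,t)\,dt+dW_t,\qquad X_0\sim\Gamma,
\]
and is absolutely continuous with respect to Brownian motion started from $\Gamma$.
Its transition densities $r_{t|s}$ are continuous and strictly positive, and its bridges $R_{\br}$ solve
\begin{equation}\label{eq:bridge}
dX_t=\beta_t\,dt+dW_t,\qquad
\beta_t\coloneqq\mu_R(X_t,t)+\nabla_{X_t}\log r_{\tau|t}(X_\tau|X_t),\qquad t<\tau.
\end{equation}
The midpoint of the bridge from $x$ to $y$ has the strictly positive Lebesgue density
\begin{equation}\label{eq:positive}
z\mapsto r_{\tau/2|0}(z|x)\,r_{\tau|\tau/2}(y|z)\,/\,r_{\tau|0}(y|x).
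\end{equation}

\subsection{Solution to the Dynamic Problem}

Some coupling in $\Cpl$ is assumed to have finite KL divergence to $R_{0,\tau}$.
Then $\KL{S}{R}$ has a unique minimizer $S^*$ among path laws with $S_0=\Gamma$ and $S_\tau=\Upsilon$ \citep{ruschendorf}, and $S^*=S^*_{0,\tau}R_{\br}$ by \eqref{eq:chain}.
We use the classical description of $S^*$ as a Markov diffusion, namely an $h$-transform of $R$ \citep{jamison75,daipra}.
Writing $\mu_S=\mu_R+\nabla\log h$ for its drift,
\[
B_t\coloneqq X_t-X_0-\int_0^t\mu_S(X_s,s)\,ds
\]
is a Brownian motion under $S^*$.
The particular form of $\mu_S$ will play no role.
For a vector field $u(x,t)$ we set
\[
L(u)\coloneqq\int_0^\tau u(X_t,t)\cdot dB_t-\frac12\int_0^\tau\|u(X_t,t)\|^2\,dt.
\]
If $u$ is bounded and measurable, then $\E_{S^*}[e^{L(u)}]=1$.

\section{Diffusion Bridge Mixture Transport}\label{sec:dbm}

\subsection{Bridge Mixtures and Marginal Matching}

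For $C\in\Cpl$, let $\Pi(C)\coloneqq CR_{\br}$, and let $M(C)$ be the law of the solution to
\begin{equation}\label{eq:dbm}
dX_t=\mu_M(X_t,t)\,dt+dW_t,\qquad X_0\sim\Gamma,\qquad
\mu_M(x,t)\coloneqq\E_{\Pi(C)}[\beta_t\,|\,X_t=x].
\end{equation}
We keep the standing conditions under which \citet[Section 3.4 and Appendix A]{peluchetti} constructs this transport.
The conditional expectation in \eqref{eq:dbm} exists, averaging over the endpoints commutes with the derivatives in the Fokker-Planck equations of the bridges, and both \eqref{eq:dbm} and its Fokker-Planck equation have a unique solution.
These conditions give the familiar matching property
\begin{equation}\label{eq:match}
M_t(C)=\Pi_t(C),\qquad t\in[0,\tau],
\end{equation}
whose short derivation is included in Appendix~\ref{app:proofs}.
The Fokker-Planck conditions are used nowhere else, so any other conditions ensuring \eqref{eq:match} would serve equally well.

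We say that the \emph{Cameron-Martin-Girsanov (CMG) formula holds} for $M=M(C)$ if
\begin{equation}\label{eq:cmg}
M\ll S^*\quad\text{and}\quad\log\frac{dM}{dS^*}=L(\mu_M-\mu_S)\quad M\text{-almost surely}.
\end{equation}
We call $C$ \emph{admissible} if this is the case and $\KL{C}{S^*_{0,\tau}}<\infty$.

\subsection{Midpoint Factorization}

Let $C\ll S^*_{0,\tau}$.
Since $\Pi(C)$ and $S^*$ have the same bridges,
\begin{equation}\label{eq:rho}
\rho_C\coloneqq\frac{d\Pi(C)}{dS^*}=\frac{dC}{dS^*_{0,\tau}}(X_0,X_\tau),
\qquad \KL{\Pi(C)}{S^*}=\KL{C}{S^*_{0,\tau}}.
\end{equation}
We measure how far this density is from factorizing at the midpoint by
\[
\eta(C)\coloneqq\inf_{a,b}\,\E_{S^*}|\rho_C-ab|,
\]
where $a=a(X_0,X_{\tau/2})$ and $b=b(X_{\tau/2},X_\tau)$ range over non-negative random variables with $\E_{S^*}[a]=\E_{S^*}[b]=1$.

\begin{restatable}[KL decrease controls factorization]{lemma}{lemdecrease}\label{lem:decrease}
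If $C\in\Cpl$ is admissible, then
\[
\KL{M(C)}{S^*}+\tfrac12\eta(C)^2\le\KL{\Pi(C)}{S^*}.
\]
\end{restatable}

\begin{restatable}[Factorization forces convergence]{lemma}{lemstable}\label{lem:stable}
Let $C_i\in\Cpl$ satisfy $\sup_i\KL{C_i}{S^*_{0,\tau}}<\infty$ and $\eta(C_i)\to0$.
Then $\TV{\Pi(C_i)-S^*}\to0$.
\end{restatable}

\subsection{Iterated Transports}

Algorithm~\ref{alg:idbm} applies the transport repeatedly.
By \eqref{eq:match}, every $C^{(i)}$ belongs to $\Cpl$.

\begin{algorithm}[ht]
\caption{IDBM \citep{peluchetti,shi}}\label{alg:idbm}
\begin{algorithmic}[1]
\Require $C^{(0)}\in\Cpl$
\For{$i=1,2,\dots$}
\State $\Pi^{(i)}\gets\Pi(C^{(i-1)})$,\quad $M^{(i)}\gets M(C^{(i-1)})$,\quad $C^{(i)}\gets M^{(i)}_{0,\tau}$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{restatable}[IDBM convergence]{theorem}{thmmain}\label{thm:main}
Suppose that $\KL{C^{(0)}}{S^*_{0,\tau}}<\infty$ and that the CMG formula holds for every $M^{(i)}$. Then:
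\begin{enumerate}[label=(\roman*),nosep]
\item $\Pi^{(i)}\to S^*$ and $M^{(i)}\to S^*$ in total variation, and hence in law;
\item $\KL{\Pi^{(i)}}{S^*}\ge\KL{M^{(i)}}{S^*}\ge\KL{\Pi^{(i+1)}}{S^*}$ for every $i\ge1$;
\item for every admissible $C$, and in particular for every $C^{(i)}$, the equality $\KL{\Pi(C)}{S^*}=\KL{M(C)}{S^*}$ holds if and only if $\Pi(C)=M(C)=S^*$.
\end{enumerate}
\end{restatable}

This is Theorem 2 of \citet{peluchetti}, with a stronger mode of convergence in (i).
Admissibility in (iii) means that the theorem's two hypotheses apply to $C$, as is also assumed in the original proof.

\section{Additional Related Literature}\label{sec:related}

The closest earlier arguments are those of \citet[Theorem 2]{peluchetti} and \citet[Theorem 8]{shi}.
The latter was presented as a simplification of the former, and it is the simplest earlier proof known to us; see also the exposition of \citet[Proposition 4.17]{tang}.
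From these works we keep the idea of summing the decreases of the KL divergence, which goes back to \citet{csiszar}.
Lemma~\ref{lem:decrease} is a one-sided substitute for their Pythagorean identity for the Markovian projection, which also appears in \citet{liu}.

After the summation, the compactness route still requires:
(i) tightness on path space and the extraction of subsequences;
(ii) joint lower semi-continuity of the KL divergence;
(iii) a proof that a limit point is a bridge mixture and is Markov;
(iv) the characterization of Markov bridge mixtures, together with uniqueness for the Schr\"odinger system (\citealp[Theorems 3.1 and 3.2]{jamison74}; \citealp[Proposition 5]{shi}).
Lemma~\ref{lem:stable} replaces all four by \eqref{eq:psi} and a passage to the limit under an integral.

Step (iii) does not follow from a bound on the KL divergence alone.
Let $Z$ be uniform on $[0,1]$ and let $D_n$ be its $n$-th binary digit.
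The chain $(D_n,Z,D_n)$ is Markov, and its KL divergence to the uniform law on $\{0,1\}\times[0,1]\times\{0,1\}$ is $\log4$.
Its weak limit is $(D,Z,D)$ with $D$ a fair bit independent of $Z$, which is not Markov.
Absolute continuity with respect to Brownian motion, to which \citet{peluchetti} appeals at this point, does not suffice either: every $\Pi^{(i)}$ has that property.
Conditional independence does survive limits in total variation \citep{lauritzen}, although we do not need this result.

Our ingredients have the following antecedents.
Marginal matching goes back to \citet{gyongy} and, for mixtures, to \citet{brigo}; our derivation is the usual one, also followed by \citet{peluchetti}.
Testing a KL divergence against exponential martingales is a standard way of bounding the energy of a drift \citep[Section 4]{leonard}.
The factorization of Markov densities at an intermediate time is used to characterize Markov bridge mixtures in \citet[Theorems 1.5 and 2.14]{lrz}.
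The function $\psi$ is a bounded separable function with the sign of $\log a+\log b$.
In this respect it is a smooth variant of the truncation of potentials in \citet[Lemma 3]{schachermayer}, a device also used in entropic transport \citep{nutz}.
What we add is its application to approximate factorizations, after making the midpoint independent of the endpoints.

Exponential rates are known under additional structure.
\citet{gentiloni} treat strongly or weakly log-concave marginals and a sufficiently long time horizon, and \citet{sokolov} treat finite state spaces in discrete time.

\section{Discussion}\label{sec:discussion}

The convergence of the IDBM procedure can be read off from three times: $0$, $\tau/2$ and $\tau$.
Stochastic calculus is needed only for marginal matching and for Lemma~\ref{lem:decrease}.
In Lemma~\ref{lem:stable}, the reference enters only through the positivity of \eqref{eq:positive}, and the optimality of $S^*$ is not used.

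The argument gives no rate, and it keeps the CMG formula as a hypothesis.
It also does not address convergence in KL divergence, which is not part of the theorem of \citet{peluchetti} and which \citet{shi} state under their own assumptions.
Given Theorem~\ref{thm:main}, that property is equivalent to the uniform integrability of $\rho_{C^{(i)}}\log\rho_{C^{(i)}}$ under $S^*$.

\appendix

\section{Proofs}\label{app:proofs}

\subsection*{Proof of the Matching Property \eqref{eq:match}}

Write $\Pi=\Pi(C)$ and let $f\in C_c^\infty(\R^d)$.
Average the Fokker-Planck equations of the bridges \eqref{eq:bridge} over $C$, and then condition on $X_t$.
For $0<t<\tau$,
\[
\frac{d}{dt}\E_\Pi[f(X_t)]
=\E_\Pi\big[\beta_t\cdot\nabla f(X_t)+\tfrac12\Delta f(X_t)\big]
=\E_\Pi\big[\mu_M(X_t,t)\cdot\nabla f(X_t)+\tfrac12\Delta f(X_t)\big].
\]
This is the Fokker-Planck equation of \eqref{eq:dbm}, and $\Pi_0=\Gamma$.
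Uniqueness gives \eqref{eq:match} for $t<\tau$, and continuity of the paths gives it for $t=\tau$.\qed

\subsection*{Proof of Lemma~\ref{lem:decrease}}

\lemdecrease*

\begin{proof}
Write $\Pi,M,\rho$ for $\Pi(C),M(C),\rho_C$.
Vector fields are evaluated at $(X_t,t)$, and time integrals are over $[0,\tau]$.
Put $v\coloneqq\mu_M-\mu_S$ and $w_t\coloneqq\beta_t-\mu_S$, so that $v=\E_\Pi[w_t\,|\,X_t]$.
Define
\[
v_n(x,t)\coloneqq v(x,t)\,\mathbf{1}\big\{t\le\tau-1/n,\ \ \E_\Pi[\,\|w_t\|\,|\,X_t=x]\le n\big\}.
\]
Then $\|v_n\|\le n$, and $\|v_n\|\uparrow\|v\|$ for $\Pi_t(dx)\,dt$-almost every $(x,t)$.

\emph{Cutting at the midpoint.}
We have $e^{L(v_n)}=FG$, where $F\coloneqq e^{L(v_n\mathbf{1}_{t\le\tau/2})}$ depends on the path up to time $\tau/2$ and $G\coloneqq e^{L(v_n\mathbf{1}_{t>\tau/2})}$ on the path from time $\tau/2$ on.
Both have mean one under $S^*$, and so do
\[
a\coloneqq\E_{S^*}[F\,|\,X_0,X_{\tau/2}],\qquad b\coloneqq\E_{S^*}[G\,|\,X_{\tau/2},X_\tau].
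\]
Since $S^*$ is Markov, $\E_{S^*}[\rho-FG\,|\,X_0,X_{\tau/2},X_\tau]=\rho-ab$.
Hence $\eta(C)\le\E_{S^*}|\rho-e^{L(v_n)}|$.

\emph{Computing the divergence.}
Under $\Pi$, equation \eqref{eq:bridge} gives $dB_t=w_t\,dt+dW_t$ on $[0,\tau-1/n]$, where $W$ is a Brownian motion in the canonical filtration enlarged by $X_\tau$.\footnote{The stochastic integral of a bounded predictable process is unchanged by an absolutely continuous change of measure, and by an enlargement of the filtration in which the integrator remains a semimartingale \citep[Chapters II and IV]{protter}. So $L(v_n)$ may be computed from this decomposition.}
The integral $\int v_n\cdot dW_t$ has mean zero, and $\E_\Pi\int|v_n\cdot w_t|\,dt\le n^2\tau$.
Conditioning on $X_t$ and using $v_n\cdot v=\|v_n\|^2$,
\[
\E_\Pi[L(v_n)]=\E_\Pi\int\big(v_n\cdot w_t-\tfrac12\|v_n\|^2\big)\,dt=\tfrac12\E_\Pi\int\|v_n\|^2\,dt.
\]
Pinsker's inequality for the probability measures $\Pi=\rho S^*$ and $e^{L(v_n)}S^*$ now yields
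\[
\tfrac12\eta(C)^2\le\E_\Pi[\log\rho-L(v_n)]=\KL{\Pi}{S^*}-\tfrac12\E_\Pi\int\|v_n\|^2\,dt.
\]
Let $n\to\infty$. By monotone convergence and \eqref{eq:match},
\[
\tfrac12\E_M\int\|v\|^2\,dt+\tfrac12\eta(C)^2\le\KL{\Pi}{S^*}<\infty.
\]
Under $M$ we have $dB_t=v\,dt+dW_t$, so \eqref{eq:cmg} reads $\log(dM/dS^*)=\int v\cdot dW_t+\frac12\int\|v\|^2\,dt$.
The stochastic integral has mean zero by the last display.
The first term of that display is therefore $\KL{M}{S^*}$.
\end{proof}

\subsection*{Proof of Lemma~\ref{lem:stable}}

\lemstable*

\begin{proof}
Write $\rho_i=\rho_{C_i}$, and choose $a_i,b_i$ as in the definition of $\eta$ with $\E_{S^*}|\rho_i-a_ib_i|\to0$.
All of these are functions of $(X_0,X_{\tau/2},X_\tau)$.
Let $Q$ be the law of this triple for which $(X_0,X_\tau)\sim S^*_{0,\tau}$ and $X_{\tau/2}$ is an independent standard normal vector.
By \eqref{eq:positive}, $Q$ has the same null sets as the law of the triple under $S^*$.
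Convergence in probability thus means the same for both laws.
In particular, $\rho_i-a_ib_i\to0$ in probability for both.

Define $\psi_i$ from $a_i,b_i$ by \eqref{eq:psi}. Then
\[
|\psi_i|\le1,\qquad \psi_i^2\le(a_ib_i-1)\psi_i.
\]
For each fixed value of $X_{\tau/2}$, $\psi_i$ is a bounded function of $X_0$ minus a bounded function of $X_\tau$.
It therefore has the same integral under the two couplings $C_i$ and $S^*_{0,\tau}$.
Averaging over the midpoint gives $\E_Q[(\rho_i-1)\psi_i]=0$.
Consequently
\begin{equation}\label{eq:key}
\E_Q[\psi_i^2]=\E_Q\big[\psi_i^2-(\rho_i-1)\psi_i\big]
\le\E_Q\big[\min\{|a_ib_i-\rho_i|,\ 2+\rho_i\}\big],
\end{equation}
because the middle integrand is at most $(a_ib_i-\rho_i)\psi_i$, and also at most $1+|\rho_i-1|$.

The $\rho_i$ are uniformly integrable under $Q$, since $\E_Q[\rho_i\log\rho_i]=\KL{C_i}{S^*_{0,\tau}}$ is bounded.
So the minimum in \eqref{eq:key} is uniformly integrable and tends to zero in probability, and its mean tends to zero.
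Hence $\psi_i\to0$ in probability.

As $a_i,b_i\ge0$ have mean one under $S^*$, they are bounded in probability.
Thus $a_ib_i-1=(1+a_i)(1+b_i)\psi_i\to0$, and so $\rho_i\to1$, in probability.
By bounded convergence, $\TV{\Pi(C_i)-S^*}=2\,\E_{S^*}[(1-\rho_i)^+]\to0$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:main}}

\thmmain*

\begin{proof}
Suppose that $C^{(i-1)}$ is admissible, as it is for $i=1$.
Lemma~\ref{lem:decrease}, followed by \eqref{eq:chain} and \eqref{eq:rho}, gives
\begin{align*}
\KL{\Pi^{(i)}}{S^*}-\tfrac12\eta(C^{(i-1)})^2
&\ge\KL{M^{(i)}}{S^*}\\
&=\KL{\Pi^{(i+1)}}{S^*}+\KL{M^{(i)}}{\Pi^{(i+1)}}.
\end{align*}
So $C^{(i)}$ is admissible too, and (ii) follows by induction.
Summing over $i$,
\[
\sum_{i\ge1}\Big(\tfrac12\eta(C^{(i-1)})^2+\KL{M^{(i)}}{\Pi^{(i+1)}}\Big)\le\KL{C^{(0)}}{S^*_{0,\tau}}<\infty.
\]
Thus $\eta(C^{(i)})\to0$, while $\KL{C^{(i)}}{S^*_{0,\tau}}$ is bounded by (ii).
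Lemma~\ref{lem:stable} gives $\TV{\Pi^{(i)}-S^*}\to0$.
Pinsker's inequality gives $\TV{M^{(i)}-\Pi^{(i+1)}}\to0$, which completes (i).

For (iii), suppose that the two divergences are equal.
Then $\eta(C)=0$ by Lemma~\ref{lem:decrease}, and Lemma~\ref{lem:stable} applied to the constant sequence gives $\Pi(C)=S^*$.
Both divergences therefore vanish, so $M(C)=S^*$ as well.
The converse is immediate.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Brigo(2002)]{brigo}
D.~Brigo.
The general mixture-diffusion SDE and its relationship with an uncertain-volatility option model with volatility-asset decorrelation.
Working paper, 2002.

\bibitem[Csisz\'ar(1975)]{csiszar}
I.~Csisz\'ar.
$I$-divergence geometry of probability distributions and minimization problems.
\emph{Annals of Probability}, 3, 1975.

\bibitem[Dai~Pra(1991)]{daipra}
P.~Dai~Pra.
A stochastic control approach to reciprocal diffusion processes.
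\emph{Applied Mathematics and Optimization}, 23, 1991.

\bibitem[Gentiloni~Silveri et~al.(2025)]{gentiloni}
M.~Gentiloni~Silveri, G.~Conforti, and A.~Durmus.
Exponential convergence guarantees for iterative Markovian fitting.
\emph{Advances in Neural Information Processing Systems}, 2025. arXiv:2510.20871.

\bibitem[Gy\"ongy(1986)]{gyongy}
I.~Gy\"ongy.
Mimicking the one-dimensional marginal distributions of processes having an It\^o differential.
\emph{Probability Theory and Related Fields}, 71, 1986.

\bibitem[Jamison(1974)]{jamison74}
B.~Jamison.
Reciprocal processes.
\emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete}, 30, 1974.

\bibitem[Jamison(1975)]{jamison75}
B.~Jamison.
The Markov processes of Schr\"odinger.
\emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete}, 32, 1975.

\bibitem[Lauritzen(2024)]{lauritzen}
S.~Lauritzen.
Total variation convergence preserves conditional independence.
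arXiv:2401.06177, 2024.

\bibitem[L\'eonard(2012)]{leonard}
C.~L\'eonard.
Girsanov theory under a finite entropy condition.
\emph{S\'eminaire de Probabilit\'es XLIV}, 2012. arXiv:1101.3958.

\bibitem[L\'eonard et~al.(2014)]{lrz}
C.~L\'eonard, S.~R{\oe}lly, and J.-C.~Zambrini.
Reciprocal processes. A measure-theoretical point of view.
\emph{Probability Surveys}, 11, 2014. arXiv:1308.0576.

\bibitem[Liu et~al.(2023)]{liu}
X.~Liu, L.~Wu, M.~Ye, and Q.~Liu.
Learning diffusion bridges on constrained domains.
\emph{International Conference on Learning Representations}, 2023.

\bibitem[Nutz(2022)]{nutz}
M.~Nutz.
\emph{Introduction to Entropic Optimal Transport}.
Lecture notes, Columbia University, 2022.

\bibitem[Peluchetti(2023)]{peluchetti}
S.~Peluchetti.
Diffusion bridge mixture transports, Schr\"odinger bridge problems and generative modeling.
\emph{Journal of Machine Learning Research}, 24, 2023. arXiv:2304.00917.

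\bibitem[Protter(2004)]{protter}
P.~Protter.
\emph{Stochastic Integration and Differential Equations}.
Springer, second edition, 2004.

\bibitem[R\"uschendorf and Thomsen(1993)]{ruschendorf}
L.~R\"uschendorf and W.~Thomsen.
Note on the Schr\"odinger equation and $I$-projections.
\emph{Statistics \& Probability Letters}, 17, 1993.

\bibitem[Schachermayer and Teichmann(2009)]{schachermayer}
W.~Schachermayer and J.~Teichmann.
Characterization of optimal transport plans for the Monge-Kantorovich problem.
\emph{Proceedings of the American Mathematical Society}, 137, 2009. arXiv:0711.1268.

\bibitem[Shi et~al.(2023)]{shi}
Y.~Shi, V.~De~Bortoli, A.~Campbell, and A.~Doucet.
Diffusion Schr\"odinger bridge matching.
\emph{Advances in Neural Information Processing Systems}, 36, 2023. arXiv:2303.16852.

\bibitem[Sokolov and Korotin(2025)]{sokolov}
K.~Sokolov and A.~Korotin.
Exponential convergence rate for iterative Markovian fitting.
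arXiv:2508.02770, 2025.

\bibitem[Tang(2026)]{tang}
S.~Tang.
Foundations of Schr\"odinger bridges for generative modeling.
arXiv:2603.18992, 2026.

\end{thebibliography}

\end{document}
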